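# Optimal Rates for the Trajectory of Regularized Solutions of a Polynomial $\mathbf P_0$-Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a polynomial $\mathbf P_0$-function on $R^n$ whose $i$th component has degree at most $d_i$, where $d_i\ge1$, and let $x(\varepsilon)$ solve the complementarity problem for $f(x)+\varepsilon x$. Sznajder and Gowda showed that, as $\varepsilon\downarrow0$, either $x(\varepsilon)$ converges or its norm tends to infinity. We prove that near $\varepsilon=0$ the trajectory is a convergent Laurent series in $\varepsilon^{1/m}$ for some odd $m\le N$, where $N$ is the product of the $d_i$ after each has been rounded down to an odd integer. A convergent trajectory therefore has error $O(\varepsilon^{1/N})$, and this exponent is optimal for every $n$ and every list of degrees. We also find the optimal upper exponent of growth and, with $n$ allowed to vary, all orders of convergence and divergence that occur under a given bound on $N$. The main step is to show that $f$ has at most $N$ isolated complex zeros.

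**Key Words** $\mathbf P_0$-function, Tikhonov regularization, rate of convergence, Puiseux series, Bézout bound

## 1 INTRODUCTION

For a continuous map $f:R^n\to R^n$, the nonlinear complementarity problem NCP($f$) asks for a point $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0. \tag{1.1}$$

Its solution set is denoted by SOL($f$). We assume that $f$ is a $\mathbf P_0$-function: whenever $x\ne y$, some index $i$ satisfies

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)[f_i(x)-f_i(y)]\ge0. \tag{1.2}$$

Put $f_\varepsilon(x):=f(x)+\varepsilon x$. For each $\varepsilon>0$, NCP($f_\varepsilon$) has exactly one solution $x(\varepsilon)$. This is due to Facchinei and Kanzow [3] for continuously differentiable $f$, and to Ravindran and Gowda [12] for continuous $f$. For polynomial $f$, Sznajder and Gowda (Thm. 5.2, [14]) proved that as $\varepsilon\downarrow0$, either $x(\varepsilon)$ tends to a point of SOL($f$) or $\|x(\varepsilon)\|\to\infty$. Their theorem gives no rate in either case. This leads to three questions.

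(*i*) How fast can the trajectory grow?

(*ii*) How slowly can it converge?

(*iii*) Which orders of convergence and divergence occur?

Qualitative results for other trajectories and for subanalytic data are given by Gowda and Tawhid [7] and by Facchinei and Pang (Section 12.2, [4]). Tseng [15] derives local error bounds for regularized solutions under additional assumptions. Exponents that depend only on the dimension and the degree come from effective Łojasiewicz inequalities, which Pham and Nguyen [11] apply to polynomial complementarity problems. For a convergent trajectory and $\deg f\le d$, that approach gives

$$\operatorname{dist}(x(\varepsilon),\mathrm{SOL}(f))=O(\varepsilon^{1/\kappa}),\qquad \kappa=(d+1)(3d)^{3n-2}.$$

This controls the distance to the solution set, but not the distance to the limit. The work closest to ours in method is that of Basu and Mohammad-Nezhad [1], who bound Hölder exponents and Puiseux denominators for central paths in polynomial optimization.

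We answer the three questions as follows. Suppose $\deg f_i\le d_i$, and number the variables and components so that $d_1\ge\dots\ge d_n\ge1$. Let $\delta_i$ be the largest odd integer not exceeding $d_i$, and set

$$N:=\delta_1\delta_2\cdots\delta_n,\qquad G_k:=\sum_{j=0}^{k-1}d_1d_2\cdots d_j. \tag{1.3}$$

Thus $G_0=0$, $G_1=1$, $G_2=1+d_1$, and so on.

For (*i*), we show that $\|x(\varepsilon)\|=O(\varepsilon^{-G_n})$, and that $\|x(\varepsilon)\|=O(\varepsilon^{-G_{n-1}})$ when NCP($f$) is solvable. For (*ii*), our main result, Theorem 5.2, expands the trajectory in powers of $\varepsilon^{1/m}$ with $m$ odd and $m\le N$. Hence a convergent trajectory is within $O(\varepsilon^{1/N})$ of its limit. The exponents $G_n$, $G_{n-1}$ and $1/N$ are attained for every list of degrees. For (*iii*), we list all the possible orders when $N$ is bounded and $n$ is free.

For maps of degree at most $d$, the worst convergence exponent is thus exactly $1/d^n$ when $d$ is odd, and exactly $1/(d-1)^n$ when $d$ is even. In particular, convergent trajectories of quadratic $\mathbf P_0$-functions have error $O(\varepsilon)$ in every dimension.

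Bounding a Puiseux denominator by counting conjugate branches is a classical device, familiar from homotopy methods (Chapter 10, [13]). Combined with Bézout's theorem, it gives $m\le d_1\cdots d_n$. The new ingredient is Theorem 4.2, which shows that for a $\mathbf P_0$-function every even factor in Bézout's bound can be lowered by one.

## 2 PRELIMINARIES

We use the maximum norm. The notation $u\asymp v$ means that $u/v$ stays between two positive constants for small $\varepsilon>0$. For an index set $S$, the symbols $x_S$ and $A_{SS}$ denote the corresponding subvector and principal submatrix. A set is *semi-algebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A map is semi-algebraic if its graph is.

**Definition 2.1** *Let $\mathbf d=(d_1,\dots,d_n)$ be a list of positive integers. A polynomial map $f:R^n\to R^n$ has type $\mathbf d$ if $\deg f_i\le d_i$ for all $i$. The numbers $N(\mathbf d)$ and $G_k(\mathbf d)$ are given by (1.3), with the $d_i$ arranged in nonincreasing order.*

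A $\mathbf P_0$-matrix is a square matrix $M$ with nonnegative principal minors. For such a matrix, $\det(M+\varepsilon I)>0$ when $\varepsilon>0$. Likewise, (1.2) shows that $f_\varepsilon$ is one-to-one when $f$ is a $\mathbf P_0$-function.

**Theorem 2.1** *(Cor. 5.3 and Thm. 5.8, [10]) A continuously differentiable map on a product of open intervals is a $\mathbf P_0$-function there if and only if its Jacobian is a $\mathbf P_0$-matrix at every point.*

**Lemma 2.1** *Let $g$ be a $\mathbf P_0$-function on $R^n$.*

(a) *If the variables outside $S$ are fixed, then $g_S$ is a $\mathbf P_0$-function of $x_S$.*

(b) *If $D_1,D_2$ are positive diagonal matrices, then $D_1g(D_2x)$ is a $\mathbf P_0$-function. So is any pointwise limit of $\mathbf P_0$-functions.*

(c) *Suppose $n\ge2$ and $g_k$ does not depend on $x_k$. Substituting $x_k=-g_k(x)$ in the other components gives a $\mathbf P_0$-function on $R^{n-1}$.*

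(d) *If the real function $h(x,s)$ is nondecreasing in $s$, then $(g(x),h(x,s))$ is a $\mathbf P_0$-function on $R^{n+1}$.*

**Proof.** Parts (a) and (b) follow directly from (1.2), since there are only finitely many indices.

For (c), extend two distinct points of $R^{n-1}$ to points $x,y$ with $x_k=-g_k(x)$ and $y_k=-g_k(y)$. Then $(x_k-y_k)[g_k(x)-g_k(y)]=-(x_k-y_k)^2$, so the index in (1.2) cannot be $k$.

For (d), take $(x,s)\ne(y,s')$. Use the index supplied by $g$ if $x\ne y$, and the last index otherwise. ∎

## 3 GROWTH OF THE TRAJECTORY

We begin with question (*i*). The following nonlinear version of Example 3.1 in [14] shows how large the trajectory can be.

**Example 3.1** Let $d_1\ge\dots\ge d_n\ge1$, and put

$$f_i(x)=-x_{i+1}^{d_i}\quad(i<n),\qquad f_n(x)=-1.$$

This is a $\mathbf P_0$-function of type $\mathbf d$, by Lemma 2.1(d) applied with the variables in reverse order. Its trajectory satisfies $x_n=1/\varepsilon$ and $x_i=x_{i+1}^{d_i}/\varepsilon$. Hence $x_1(\varepsilon)=\varepsilon^{-G_n}$.

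For $n\ge2$, replace the last two components by $f_{n-1}(x)=x_n-1$ and $f_n(x)=0$. Now $(0,\dots,0,1)$ solves NCP($f$), while

$$x_n(\varepsilon)=0,\qquad x_{n-1}(\varepsilon)=1/\varepsilon,\qquad x_1(\varepsilon)=\varepsilon^{-G_{n-1}}.$$

For $n=1$, the exponent $G_0=0$ is attained by $f(x)=x-1$.

These examples are extremal. The proof compares $x(\varepsilon)$ with its truncations, a device taken from the coercivity argument in [3].

**Theorem 3.1** *Let $f$ be a continuous $\mathbf P_0$-function such that*

$$|f_i(y)|\le H\max\{1,\|y\|\}^{d_i}\qquad(y\ge0,\ 1\le i\le n),$$

*where $d_1\ge\dots\ge d_n\ge1$. For $\varepsilon>0$, put $K=\max\{1,H/\varepsilon\}$. Then $\|x(\varepsilon)\|\le K^{G_n}$. If $u\in\mathrm{SOL}(f)$, then also*

$$\|x(\varepsilon)\|\le\max\{1,\|u\|\}^{d_1\cdots d_{n-1}}K^{G_{n-1}}.$$

**Proof.** Write $x=x(\varepsilon)$. Let $J$ be a proper subset of $\{1,\dots,n\}$, possibly empty, and let $y$ agree with $x$ on $J$ and vanish elsewhere. We claim that

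$$x_i\le K\max\{1,\|y\|\}^{d_i}\quad\text{for some }i\notin J. \tag{3.1}$$

This is clear if $x_i=0$ for some $i\notin J$. Otherwise $x_i>y_i$ for all $i\notin J$, and (1.2) gives an index $i\notin J$ with $f_i(y)\le f_i(x)=-\varepsilon x_i$. This proves (3.1).

Start from any index $i_1$, and apply (3.1) repeatedly to choose $i_2,\dots,i_n$, taking $J$ to be the set of indices already chosen. The numbers $M_k:=\max\{1,x_{i_1},\dots,x_{i_k}\}$ then satisfy $M_k\le KM_{k-1}^{d_{i_k}}$ for $k\ge2$. A product of $j$ of the $d_i$ with distinct indices is at most $d_1\cdots d_j$. Therefore

$$\|x\|\le M_n\le K^{G_{n-1}}M_1^{d_1\cdots d_{n-1}}. \tag{3.2}$$

By (3.1) with $J=\emptyset$, we can choose $i_1$ so that $M_1\le K$. This gives the first bound.

Now let $u\in\mathrm{SOL}(f)$. We use a variant of the weak Pareto argument of Theorem 4.1 in [14]. If $x_i>u_i$ for all $i$, then $f_i(x)=-\varepsilon x_i<0\le f_i(u)$ for all $i$, contrary to (1.2). So we can choose $i_1$ with $x_{i_1}\le u_{i_1}$, and (3.2) gives the second bound. ∎

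For a polynomial map of type $\mathbf d$, one may take $H$ to be the largest sum of the absolute values of the coefficients of a component.

## 4 COMPLEX ZEROS OF A POLYNOMIAL $\mathbf P_0$-FUNCTION

Question (*ii*) will be reduced to counting complex zeros. The classical count is the following.

**Theorem 4.1** *(Bézout's inequality; Example 12.3.1, [6]) Let $D_1,\dots,D_n$ be positive integers. A system of $n$ polynomials in $n$ variables, of degrees at most $D_1,\dots,D_n$, has at most $D_1\cdots D_n$ isolated zeros in $\mathbb C^n$.*

**Example 4.1** The map $(x_1^2-x_2^2-1,\ 2x_1x_2)$ has a nonnegative Jacobian determinant on $R^2$. It has the four complex zeros $(\pm1,0)$ and $(0,\pm\sqrt{-1})$. So a sign condition on the determinant alone does not improve Theorem 4.1.

To make use of all the principal minors, we first study monomial maps. Let $A=(a_{ij})$ be a square matrix of nonnegative integers with rows $a_i$, and write $x^{a_i}=\prod_jx_j^{a_{ij}}$.

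**Definition 4.1** *The graph of $A$ has an arc $i\to j$ whenever $a_{ij}>0$. A vertex $i$ is looped if $a_{ii}>0$. We call $A$ irreducible if for all $i,j$, including $i=j$, there is a directed walk of positive length from $i$ to $j$.*

**Lemma 4.1** *Let $g_i(x)=c_ix^{a_i}$ with $c_i\ne0$ for $1\le i\le n$. If $g$ is a $\mathbf P_0$-function on $R^n$ and $A$ is irreducible, then every row sum $r_i=\sum_ja_{ij}$ is odd.*

**Proof.** At a point with no zero coordinate, the principal minor of $g'(x)$ on $S$ equals

$$\det A_{SS}\prod_{i\in S}\frac{c_ix^{a_i}}{x_i}.$$

By Theorem 2.1, this is nonnegative whatever the signs of the coordinates. So whenever $\det A_{SS}\ne0$, we have

$$\det A_{SS}\prod_{i\in S}c_i>0 \tag{4.1}$$

and

$$\sum_{i\in S}a_{ij}\ \text{ is odd for } j\in S\text{ and even for } j\notin S. \tag{4.2}$$

Taking $S=\{i\}$, we see that the row of a looped vertex has an odd diagonal entry and even off-diagonal entries. In particular, its sum is odd.

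We next prove:

($*$) *No directed cycle contains exactly one unlooped vertex.*

Suppose otherwise. Take a shortest such cycle, with vertex set $S$ and unlooped vertex $k$. A nonzero term in the expansion of $\det A_{SS}$ corresponds to a partition of $S$ into directed cycles. By minimality, the cycle through $k$ must use all of $S$. Thus all nonzero terms have the same sign $(-1)^{|S|-1}$. There is at least one such term, so $\det A_{SS}\ne0$.

However, $\sum_{i\in S}a_{ik}$ is even, since $a_{kk}=0$ and the other vertices of $S$ are looped. This contradicts (4.2) and proves ($*$).

We now use induction on $n$. If $n=1$, the only vertex is looped and we are done. Let $n\ge2$, and suppose that $E:=\{i:r_i\text{ is even}\}$ is nonempty. Every vertex of $E$ is unlooped.

Let $k$ be any unlooped vertex. Lemma 2.1(c) gives a monomial $\mathbf P_0$-function in $n-1$ variables, with nonzero coefficients and with exponents

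$$a_{ij}+a_{ik}a_{kj}\qquad(i,j\ne k).$$

This matrix is irreducible, because each passage $i\to k\to j$ in a walk can be replaced by an arc $i\to j$. By the induction hypothesis its row sums are odd, that is,

$$r_i+a_{ik}(r_k-1)\ \text{ is odd for every }i\ne k. \tag{4.3}$$

If $r_k$ were odd, (4.3) would make all the $r_i$ odd. Hence $E$ is exactly the set of unlooped vertices.

For distinct $i,k\in E$, (4.3) shows that $a_{ik}$ is odd, and by symmetry so is $a_{ki}$. The principal minor of $A$ on $\{i,k\}$ is then $-a_{ik}a_{ki}<0$, so $c_ic_k<0$ by (4.1). Three real numbers cannot have pairwise negative products. Therefore $|E|\le2$.

Every vertex lies on a directed cycle, so ($*$) rules out $|E|=1$. Thus $E=\{k,l\}$ with $k\ne l$. Since $r_k$ is even, $a_{kk}=0$ and $a_{kl}$ is odd, there is a $j\notin E$ with $a_{kj}$ odd. By (4.2) with $S=E$, the entry $a_{lj}$ is odd too. So both $k\to j$ and $l\to j$ are arcs.

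Take a shortest directed path from $j$ to $E$, and close it with the arc from its endpoint back to $j$. The resulting cycle has exactly one unlooped vertex, contradicting ($*$). ∎

Irreducibility cannot be dropped, as the $\mathbf P_0$-function $(x_2x_3,\,-x_1x_3,\,x_3)$ shows.

We pass to general polynomial maps by assigning weights to the variables. If $f_i\ne0$, let $\mathcal A_i$ be the set of exponent vectors of its monomials, and define the weighted degree

$$h_i(w):=\max_{a\in\mathcal A_i}\langle a,w\rangle.$$

The fixed point step in the next proof is standard in nonlinear Perron–Frobenius theory [9].

**Lemma 4.2** *Let $f$ be a polynomial $\mathbf P_0$-function on $R^n$ of type $\mathbf d$, with no component identically zero. For every $\lambda>1$ there is a vector $w$ of positive integers such that*

$$h_i(w)<\lambda\delta_iw_i\qquad(1\le i\le n). \tag{4.4}$$

**Proof.** Suppose there is no such vector. The $h_i$ are continuous and positively homogeneous, so no positive real vector satisfies (4.4) either.

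Put $T_i(w)=h_i(w)/\delta_i$ and $e=(1,\dots,1)$. For $\eta>0$, the map

$$w\mapsto\frac{T(w)+\eta e}{\langle e,\,T(w)+\eta e\rangle}$$

sends the simplex $\{w\ge0:\langle e,w\rangle=1\}$ continuously into itself. Brouwer's theorem gives a point $w^\eta$ of the simplex with

$$T(w^\eta)+\eta e=\mu_\eta w^\eta,\qquad \mu_\eta=\langle e,T(w^\eta)\rangle+n\eta.$$

Then $w^\eta>0$ and $T(w^\eta)<\mu_\eta w^\eta$ componentwise, so our assumption forces $\mu_\eta>\lambda$. The numbers $\mu_\eta$ stay bounded as $\eta\downarrow0$. Passing to a convergent subsequence, we obtain a point $w$ of the simplex and a number $\mu\ge\lambda$ with $T(w)=\mu w$.

Choose $v$ near $w$ so that, for each $i$, the numbers $\langle a,v\rangle$, $a\in\mathcal A_i$, are distinct. Let $a_i$ be the exponent giving the largest of them, and let $c_i\ne0$ be its coefficient in $f_i$. If $v$ is close enough to $w$, then $a_i$ also maximizes $\langle a,w\rangle$ over $\mathcal A_i$. Hence

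$$\sum_ja_{ij}w_j=\mu\delta_iw_i\qquad(1\le i\le n). \tag{4.5}$$

By Lemma 2.1(b), the monomial map

$$g_i(x):=\lim_{s\to\infty}s^{-\langle a_i,v\rangle}f_i(s^{v_1}x_1,\dots,s^{v_n}x_n)=c_ix^{a_i}$$

is a $\mathbf P_0$-function.

Let $U=\{i:w_i>0\}$. By (4.5), each vertex of $U$ has an arc into $U$ in the graph of $A=(a_{ij})$. In the subgraph induced on $U$, choose a strongly connected component $S$ with no arc to $U\setminus S$. Every vertex of $S$ then has an arc into $S$, so $A_{SS}$ is irreducible, even if $|S|=1$.

Fix $x_j=1$ for $j\notin S$, and apply Lemmas 2.1(a) and 4.1 to $g_S$. For each $i\in S$, the sum $\sum_{j\in S}a_{ij}$ is odd. Being at most $d_i$, it is at most $\delta_i$.

Finally, choose $i\in S$ with $w_i$ largest. Since $a_{ij}w_j=0$ for $j\notin S$, (4.5) gives

$$\mu\delta_iw_i=\sum_{j\in S}a_{ij}w_j\le\delta_iw_i.$$

This is impossible, because $\mu>1$ and $w_i>0$. ∎

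**Theorem 4.2** *A polynomial $\mathbf P_0$-function on $R^n$ of type $\mathbf d$ has at most $N(\mathbf d)$ isolated zeros in $\mathbb C^n$.*

**Proof.** If some component is constant, the complex zero set is empty or is defined by $n-1$ equations, and so has no isolated point. Assume that no component is constant.

Take $L$ distinct isolated zeros. Fix $\lambda>1$, and let $w$ be given by Lemma 4.2. For each $j$, choose $b_j\in\mathbb C$ different from the $j$th coordinates of all these zeros, and put

$$\phi(y)=(b_1+y_1^{w_1},\dots,b_n+y_n^{w_n}).$$

Each of the $L$ zeros has $w_1\cdots w_n$ distinct preimages under $\phi$. These are isolated zeros of $f\circ\phi$, since $\phi$ is continuous and has finite fibers. Also, $\deg(f_i\circ\phi)\le h_i(w)$. Theorem 4.1 and (4.4) give

$$L\prod_iw_i\le\prod_ih_i(w)<\lambda^nN(\mathbf d)\prod_iw_i.$$

Thus $L<\lambda^nN(\mathbf d)$ for every $\lambda>1$, and so $L\le N(\mathbf d)$. ∎

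## 5 THE RATE OF CONVERGENCE

We turn to question (*ii*). Slow convergence arises from a chain of powers, of the kind used to test effective Łojasiewicz inequalities [8].

**Example 5.1** For positive integers $k_1,\dots,k_n$, let $\varphi_i(s)=s|s|^{k_i-1}$ and

$$f_1(x)=\varphi_1(x_1-1),\qquad f_i(x)=\varphi_i(x_i-1)-(x_{i-1}-1)\quad(i\ge2).$$

By Lemma 2.1(d), $f$ is a $\mathbf P_0$-function. Solving (1.1) one coordinate at a time gives $\mathrm{SOL}(f)=\{e\}$, where $e=(1,\dots,1)$.

Put $z_0=0$, and define $z_i$ successively as the unique root in $(0,1)$ of

$$z_i^{k_i}=z_{i-1}+\varepsilon(1-z_i).$$

Then $e-z>0$ and $f_\varepsilon(e-z)=0$, so $x(\varepsilon)=e-z$. By induction, $z_i\asymp\varepsilon^{1/(k_1\cdots k_i)}$. Consequently,

$$\|x(\varepsilon)-e\|\asymp\varepsilon^{1/(k_1\cdots k_n)}.$$

With $k_i=\delta_i$, the map $f$ is a polynomial of type $\mathbf d$, and the exponent is $1/N(\mathbf d)$.

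To show that no polynomial example is slower, we use the following form of Puiseux's theorem (see Section 3.3, [2], and, for convergence, Chapter 7, [5]).

**Theorem 5.1** *Let $u:(0,\infty)\to R^n$ be semi-algebraic. There exist an integer $m\ge1$, a number $\rho>0$ and a Laurent series*

$$X(t)=\sum_{k\ge k_0}c_kt^k\qquad(k_0\in\mathbb Z,\ c_k\in R^n),$$

*convergent for complex $t$ with $0<|t|<\rho$, such that $u(t^m)=X(t)$ for $0<t<\rho$.*

**Definition 5.1** *The least such $m$ is called the index of $u$.*

When $m$ is the index,

$$\gcd\big(\{m\}\cup\{k:c_k\ne0\}\big)=1, \tag{5.1}$$

since a common divisor could otherwise be removed.

**Theorem 5.2** *Let $f$ be a polynomial $\mathbf P_0$-function on $R^n$ of type $\mathbf d$, and let $N=N(\mathbf d)$. Then the index $m$ of the trajectory $x(\varepsilon)$ is odd, and $m\le N$.*

*If $f(0)\ge0$, then $x(\varepsilon)\equiv0$. Otherwise there are a vector $v\ne0$ and a number $\alpha=p/m$, with $p$ a nonzero integer, such that exactly one of the following holds as $\varepsilon\downarrow0$.*

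(a) *$x(\varepsilon)=x^*+\varepsilon^\alpha v+o(\varepsilon^\alpha)$, where $x^*\in\mathrm{SOL}(f)$ and $1/N\le\alpha\le1$.*

(b) *$x(\varepsilon)=\varepsilon^\alpha v+o(\varepsilon^\alpha)$, where $-G_n(\mathbf d)\le\alpha\le-1/N$. If $\mathrm{SOL}(f)\ne\emptyset$, then also $\alpha\ge-G_{n-1}(\mathbf d)$.*

*For every type $\mathbf d$, there is such an $f$ for which* (a) *holds with $m=N$ and $\alpha=1/N$.*

**Proof.** The conditions (1.1) for $f_\varepsilon$ show that the trajectory is semi-algebraic. Write $x(t^m)=X(t)$ as in Theorem 5.1, with $m$ the index.

Let $S=\{i:X_i\not\equiv0\}$. If $S$ is empty, then $m=1$. Suppose that $S$ is nonempty, and let $g$ be obtained from $f_S$ by setting the variables outside $S$ equal to zero. By Lemma 2.1(a), $g$ is a $\mathbf P_0$-function.

For small $t>0$, all coordinates of $X_S(t)$ are positive. Complementarity therefore gives

$$g(X_S(t))+t^mX_S(t)=0. \tag{5.2}$$

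By the identity theorem, (5.2) holds for all complex $t$ with $0<|t|<\rho$.

The function

$$\Delta(t):=\det\big(g'(X_S(t))+t^mI\big)$$

is meromorphic near $0$. By Theorem 2.1, it is positive for small $t>0$. Hence it has no zero in some punctured disc about $0$.

Let $\zeta\ne\xi$ be $m$th roots of unity. If $X_S(\zeta t)\equiv X_S(\xi t)$, then $(\zeta/\xi)^k=1$ whenever $c_k\ne0$, which contradicts (5.1). So some component of $X_S(\zeta t)-X_S(\xi t)$ is a nonzero meromorphic function. It too has no zero in some punctured disc about $0$.

Fix a sufficiently small $t>0$. By (5.2) and the last two paragraphs, the $m$ points

$$X_S(\zeta t)\qquad(\zeta^m=1) \tag{5.3}$$

are distinct complex zeros of the map $y\mapsto g(y)+t^my$, and its Jacobian is nonsingular at each of them. In particular, they are isolated. This map is a polynomial $\mathbf P_0$-function of type $(d_i)_{i\in S}$, so Theorem 4.2 gives

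$$m\le\prod_{i\in S}\delta_i\le N.$$

If $m$ were even, (5.3) would contain the two distinct real zeros $X_S(t)$ and $X_S(-t)$. This is impossible, since $y\mapsto g(y)+t^my$ is one-to-one on real vectors. Thus $m$ is odd.

If $f(0)\ge0$, then $0$ solves every NCP($f_\varepsilon$), and $x(\varepsilon)\equiv0$. Assume now that $f(0)$ has a negative component.

Suppose $X$ has a pole at $0$, with leading term $vt^p$. Then $p\le-1$, so $\alpha=p/m\le-1/N$. Theorem 3.1 supplies the remaining inequalities in (b).

Suppose instead that $X$ has no pole. Then $x(\varepsilon)\to x^*:=X(0)$, and $x^*\in\mathrm{SOL}(f)$ by continuity. Since $0\notin\mathrm{SOL}(f)$, some $x_i^*$ is positive. For small $\varepsilon$, complementarity gives

$$f_i(x(\varepsilon))-f_i(x^*)=-\varepsilon x_i(\varepsilon).$$

As $f$ is locally Lipschitz, it follows that $\|x(\varepsilon)-x^*\|\ge c\varepsilon$ for some $c>0$. Thus $X(t)-x^*$ has a leading term $vt^p$ with $1\le p\le m$, and (a) holds.

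The last assertion follows from Example 5.1 with $k_i=\delta_i$. There $p/m=1/N$, which together with $m\le N$ forces $m=N$. ∎

Since $N(2,\dots,2)=1$, the result for quadratic maps does not depend on the dimension.

**Corollary 5.1** *Let $f$ be a polynomial $\mathbf P_0$-function on $R^n$ of degree at most two. Then either $\|x(\varepsilon)\|\ge c/\varepsilon$ for some $c>0$ and all small $\varepsilon$, or the trajectory extends analytically to $\varepsilon=0$ and $\|x(\varepsilon)-x^*\|=O(\varepsilon)$ for some $x^*\in\mathrm{SOL}(f)$.*

The argument also gives the optimal exponent for a larger class, in which even degrees do count. Call a continuous map $f$ *piecewise polynomial of type $\mathbf d$* if $R^n$ is a finite union of semi-algebraic sets $E_l$, on each of which $f$ agrees with a polynomial map $f^l$ of type $\mathbf d$.

**Theorem 5.3** *For continuous piecewise polynomial $\mathbf P_0$-functions on $R^n$ of type $\mathbf d$, Theorem 5.2 holds with $N$ replaced by $d_1\cdots d_n$, except that the index may be even.*

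**Proof.** A semi-algebraic set with empty interior is nowhere dense. So the closures $C_l$ of the interiors of the $E_l$ cover $R^n$. By Theorem 2.1 and continuity, at every point of $C_l$ we have $f=f^l$, and the Jacobian of $f^l$ is a $\mathbf P_0$-matrix.

The trajectory is again semi-algebraic. Each set $\{\varepsilon>0:x(\varepsilon)\in C_l\}$ is therefore a finite union of points and intervals, and one of them contains an interval $(0,\varepsilon_0)$. Define $g$ as in the proof of Theorem 5.2, using the corresponding $f^l$ in place of $f$. Then (5.2) holds and $\Delta(t)>0$ for small $t>0$. So the points (5.3) are again distinct isolated zeros, and Theorem 4.1 gives $m\le d_1\cdots d_n$.

The map $f$ satisfies the growth condition of Theorem 3.1. It is also locally Lipschitz, because any line segment splits into finitely many subsegments, on each of which $f$ agrees with some $f^l$. Hence (a) and (b) follow as before. Example 5.1 with $k_i=d_i$ attains the bound. ∎

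**Remark** Suppose that a polynomial map $f$ satisfies (1.2) only for $x,y\ge0$. Let $x^+$ denote the componentwise positive part of $x$. Then $f(x^+)$ is a piecewise polynomial $\mathbf P_0$-function on $R^n$: if $x^+\ne y^+$, the index that works for $x^+,y^+$ also works for $x,y$, and otherwise the two values coincide. This map has the same solutions and the same trajectory as $f$, so the bounds of Theorem 5.3 apply to $f$.

## 6 THE ORDERS THAT OCCUR

Call the number $\alpha$ in Theorem 5.2 the *order* of the trajectory. A positive order means convergence, and a negative order means divergence. Our last result answers question (*iii*) when the number of variables is unrestricted.

**Theorem 6.1** *Let $B$ be a positive integer and $\alpha$ a real number. The following are equivalent.*

(a) *For some $n$, $\alpha$ is the order of the trajectory of a polynomial $\mathbf P_0$-function on $R^n$ of a type $\mathbf d$ with $N(\mathbf d)\le B$.*

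(b) *$\alpha=p/m$, where $m$ is odd, $1\le m\le B$, and $p$ is a nonzero integer with $p\le m$.*

*Each such order is attained by a map with one component of degree $m$ and all other components affine.*

**Proof.** Theorem 5.2 shows that (a) implies (b).

Assume (b), and write $p=k-lm$ with integers $1\le k\le m$ and $l\ge0$. Let $n=k+l$, and define

$$f_1(x)=(x_k-1)^m,\qquad f_{k+1}(x)=x_k-1\quad(\text{if }l\ge1),$$

with $f_j(x)=-x_{j-1}$ for every other index $j$. This map has type $(m,1,\dots,1)$, for which $N=m$.

Its first $k$ components involve only $x_1,\dots,x_k$. If $k=1$, then $f_1$ is an increasing function of $x_1$. If $k\ge2$, the Jacobian of these components can have nonzero entries only in the positions $(1,k)$ and $(j,j-1)$. Its proper principal minors therefore vanish, and its determinant is $m(x_k-1)^{m-1}\ge0$. By Theorem 2.1 and Lemma 2.1(d), $f$ is a $\mathbf P_0$-function.

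Let $z\in(0,1)$ be the root of $z^m=\varepsilon^k(1-z)$, so that $z\asymp\varepsilon^{k/m}$. The positive vector given by

$$x_j=\varepsilon^{k-j}(1-z)\quad(1\le j\le k),\qquad x_{k+j}=z\varepsilon^{-j}\quad(1\le j\le l)$$

satisfies $f_\varepsilon(x)=0$. Hence it equals $x(\varepsilon)$.

If $l=0$, the trajectory tends to $(0,\dots,0,1)$. The error is $z$ in the last coordinate and $O(\varepsilon)$ in the others. Since $k\le m$, the order is $k/m=p/m$.

If $l\ge1$, then $p<0$ and $\|x(\varepsilon)\|\asymp z\varepsilon^{-l}\asymp\varepsilon^{p/m}$. The order is again $p/m$. ∎

**Remark** Taking $p=-1$ and $m=N$ shows that the bound $\alpha\le-1/N$ in Theorem 5.2(b) cannot be improved as a function of $N$. The bounds on the slowest convergence and the fastest growth are attained for every individual type $\mathbf d$. We have not determined the slowest divergence for each individual type.
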